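\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\N}{\mathsf N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oQ}{\overline Q}
\newcommand{\oV}{\overline V}
\newcommand{\ow}{\overline w}
\newcommand{\uV}{\underline V}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tV}{\widetilde V}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
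\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\begin{center}
{\bf\LARGE Adaptive Minimax Rates for $\ell_p$ Pessimism\\[4pt] in Offline Linear MDPs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In offline linear contextual bandits, pessimism over an $\ell_\infty$ confidence set is minimax optimal for every $\ell_q$ notion of coverage at once, and it can improve on ellipsoidal pessimism by a factor of $\sqrt d$. Li, Ma and Srebro, who proved this, left its extension to Markov decision processes open. We show that the extension is false in general: with only two stages, every method can be forced to lose the full factor of $\sqrt d$. We then determine the correct rate. It contains one new term, governed by the largest leverage of a state-action pair that the optimal policy visits. We give an actor-critic procedure that attains this rate without knowing $q$, the coverage or the leverage. For every fixed horizon, the upper and lower bounds match up to logarithmic factors. In particular, the bandit guarantee survives when the leverage is at most of order $d^{-1/2}$, and in that regime it is achieved in time independent of the number of states.
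\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), the error of a learned policy depends on how well the data cover the policy that it is compared with. With $d$-dimensional linear function approximation, coverage is expressed through the whitened features $x_h(s,a)=\Sigma_h^{-1/2}\phi_h(s,a)$, where $\Sigma_h$ is the cumulative covariance of the data at stage $h$. Methods that subtract a bonus at each state-action pair~\cite{JYW21} pay for the mean of a norm of $x_h$ along the comparator $\pi$. Methods that perturb the regression parameter globally pay only for a norm of the mean,
\begin{equation}\label{eq:Lambda}
\Lambda_q(\pi)=\sum_{h=1}^H\|z_h^\pi\|_q,\qquad z_h^\pi=\E_\pi[x_h(S_h,A_h)].
\end{equation}
This can be much smaller, because features at different states can cancel. The \textsc{Pacle} algorithm of Zanette, Wainwright and Brunskill~\cite{ZWB21} competes with every policy $\pi$ up to an error $\tO(\sqrt d\,\Lambda_2(\pi))$.

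Li, Ma and Srebro~\cite{LMS22} found that one can do better in contextual bandits with a known context distribution. Replacing the confidence ellipsoid by a cube gives the error $\tO(\Lambda_1(\pi))$. By H\"older's inequality, $\Lambda_1\le d^{1/p}\Lambda_q$ whenever $1/p+1/q=1$, and they showed that $d^{1/p}\Lambda$ is the minimax rate over problems with $\Lambda_q(\pi^\star)\le\Lambda$. Thus one rule is optimal for all $q$. The $\ell_1$ bound also specializes to the familiar tabular bound for lower confidence bounds, which the $\ell_2$ bound does not. They left the extension to Markov decision processes (MDPs) open, and suggested modifying \textsc{Pacle} as a route. This paper answers their question.

\subsection{Overview and our contributions}

\paragraph{The obstacle:}
A cube of logarithmic radius contains the regression error for any fixed target. In an MDP, the target at stage $h$ is a value function at stage $h+1$. To exploit cancellation, the learner must choose that function according to the states it expects to reach, and it learns about those states from the stage-$h$ data. The target therefore depends on the noise in the regression, even when different stages have independent data. A union bound over targets inflates the radius by $\sqrt d$ and erases the gain.

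\paragraph{Contributions:}
We first show that this obstacle is real. There is a family of two-stage linear MDPs with $\Lambda_1(\pi^\star)\le d^{-1/2}$ on which every method has constant worst-case suboptimality.

We then identify the quantity that decides when the bandit guarantee survives. Define the \emph{leverage} of a policy by
\begin{equation}\label{eq:lev}
\ell(\pi)=\max\big\{\|x_h(s,a)\|_1:\ \pi\text{ visits $(s,a)$ at stage $h$ with positive probability}\big\}.
\end{equation}
Over linear MDPs with $\Lambda_q(\pi^\star)\le\Lambda$ and $\ell(\pi^\star)\le\ell$, and for every fixed horizon $H\ge2$, the minimax rate is
\begin{equation}\label{eq:rate}
\min\Big\{1,\ H\ell,\ \underbrace{d^{1/p}\Lambda}_{\text{bandit rate}}+\underbrace{\sqrt d\,\Lambda\min\{1,\ell\}}_{\text{unknown dynamics}}\Big\}
\end{equation}
up to logarithmic factors. One procedure attains it for all $(q,\Lambda,\ell)$. When $H$ grows, our bounds differ in one place: the upper bound has $\min\{1,H^2\ell\}$ in the last term.

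The procedure takes its architecture from \textsc{Pacle}. A convex critic perturbs the regression parameters, an actor runs mirror descent at each state, and the analysis reads the critic's output as a value function for modified rewards. Our main addition is to confine the critic to a band of width $\omega$ below a reference function that is independent of the data from earlier stages. The regression error then splits into an error for a fixed target, which lies in the cube, and a remainder of Euclidean norm $\tO(\omega\sqrt d)$. We also give the actor an exit action, which keeps the band from widening geometrically along the horizon. The argument is not specific to the cube, and applies to the confidence set of any norm that is valid for a single regression.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves the upper bounds, with supporting proofs and the lower bound given in the appendices.

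\subsection{Notation}

Throughout, $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We write $\clip_{[a,b]}$ for projection onto $[a,b]$, and $\N_*$ for the dual of a norm $\N$. A random vector $\eps$ is $\nu$-sub-Gaussian if $\E e^{\ip v\eps}\le e^{\nu^2\|v\|_2^2/2}$ for all $v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The symbol $\tO$ also hides powers of logarithms of $n,d,H,|\cA|,L$ and $1/\delta$, all defined below.

\section{Background and problem formulation}\label{sec:background}

\subsection{Markov decision processes}

We consider an MDP with horizon $H\ge2$, a finite action set $\cA$, and a finite but arbitrarily large state space $\cS$. The initial state has a known distribution $\rho$. Stage $h$ has mean reward $r_h$ and transition operator $P_h$, and we write $\cT_hf=r_h+P_hf$ for $f:\cS\to\R$. All value functions at stage $H+1$ are zero. Policies may be randomized and history dependent. The expected return of $\pi$ is $J(\pi)$, and $\pi^\star$ is an optimal policy, with value functions $V_h^\star$.

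\begin{assumption}[Linear MDP~\cite{JYWJ20}]\label{as:lin}
There are known maps $\phi_h:\cS\times\cA\to\R^d$ such that $r_h$ is linear in $\phi_h$, and so is $P_hf$ for every $f:\cS\to\R$ and $h<H$. Moreover, $r_h\ge0$ and $V_h^\star\le1$.
\end{assumption}

\subsection{Assumptions on data generation}

We use the fixed-design model of~\cite{LMS22} at every stage.

\begin{assumption}[Data generation]\label{as:data}
Stage $h$ has $n_h\le n$ samples $(s_{hi},a_{hi},r_{hi},s'_{hi})$. The pairs $(s_{hi},a_{hi})$ are deterministic, and $\Sigma_h=\sum_i\phi_h(s_{hi},a_{hi})\phi_h(s_{hi},a_{hi})^\top$ is invertible. The outcomes $(r_{hi},s'_{hi})$ are independent across $(h,i)$. The noise $r_{hi}-r_h(s_{hi},a_{hi})$ is $1$-sub-Gaussian, and $s'_{hi}\sim P_h(\cdot\mid s_{hi},a_{hi})$.
\end{assumption}

Independent trajectories can be put in this form: split them into $H$ folds, keep stage $h$ of fold $h$, and condition on the retained state-action pairs. We let $L\ge1$ be an upper bound on $\|x_h(s,a)\|_2$. It enters our results only through its logarithm.

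Write $x_{hi}=x_h(s_{hi},a_{hi})$, so that $\sum_ix_{hi}x_{hi}^\top$ is the identity. The empirical and population regression operators are
\[
\hR_h(f)=\sum_ix_{hi}\{r_{hi}+f(s'_{hi})\},\qquad
\cR_h(f)=\sum_ix_{hi}\,(\cT_hf)(s_{hi},a_{hi}).
\]
We repeatedly use the two facts
\begin{equation}\label{eq:basic}
\cT_hf=\ip{x_h}{\cR_h(f)},\qquad
\Big\|\sum_ix_{hi}y_i\Big\|_2\le\sqrt n\,\max_i|y_i|.
\end{equation}

\subsection{A range of confidence sets}

We describe a confidence set as the dual unit ball of a norm.

\begin{definition}[Valid norm]
Fix $\delta\in(0,1)$. A norm $\N$ on $\R^d$ is \emph{valid}, with constant $B$, if $\|\cdot\|_2\le\N\le B\|\cdot\|_2$ and $\mathbb P[\N_*(\eps)>1]\le\delta/(2H)$ for every $2$-sub-Gaussian vector $\eps$.
\end{definition}

The main example, whose dual ball is a cube, is
\begin{equation}\label{eq:cube}
\N=\beta\|\cdot\|_1,\qquad\beta=\sqrt{8\log(4dH/\delta)}.
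\end{equation}
A union bound over coordinates shows that it is valid with $B=\beta\sqrt d$.

\section{The Banded Actor-Critic}\label{sec:alg}

The algorithm takes a valid norm $\N$, a band width $\omega$ and a threshold $\tau$. We allow two choices:
\begin{equation}\label{eq:choice}
\omega\in(0,1]\ \text{ and }\ \tau=\frac{\omega}{3H^2},\qquad\text{or}\qquad\omega=1\ \text{ and }\ \tau=\infty.
\end{equation}
With a large universal constant $c_0>1$, the remaining parameters are
\begin{gather*}
\iota=\log\frac{2ndH|\cA|BL}{\omega\delta},\qquad
\alpha=c_0\,\omega\sqrt{d\iota},\qquad
\sigma_h=2(H-h+1)\tau,\\
T=\lceil n\log(|\cA|+1)\rceil,\qquad
\eta=\frac1\omega\sqrt{\frac{8\log(|\cA|+1)}{T}}.
\end{gather*}
The threshold separates the pairs at which we exploit cancellation from those at which we charge a pointwise penalty. Define
\[
I_h(s,a)=\mathbf 1\{\N(x_h(s,a))\le\tau\},\qquad b_h=(1-I_h)\,\N(x_h).
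\]

\subsection{The Band: A Ceiling and an Exit}

One backward pass computes the \emph{ceiling}
\begin{equation}\label{eq:ceiling}
\ow_h=\hR_h(\oV_{h+1}),\qquad
\oQ_h=\ip{x_h}{\ow_h}+I_h\N(x_h)-b_h,\qquad
\oV_h(s)=\clip_{[0,1]}\max_{a\in\cA}\oQ_h(s,a).
\end{equation}
It is optimistic at pairs below the threshold and pessimistic at the others. Note that $\oV_{h+1}$ depends only on the data from stages after $h$.

Let $\pi^0$ be greedy with respect to $\oQ$. We add an \emph{exit action} $\bot$, which means following $\pi^0$ from the current stage until the end of the episode. We credit it with the value
\[
\uV_h(s)=\max\{0,\ \oV_h(s)-\sigma_h\}\ \in\ [\oV_h(s)-\omega,\ \oV_h(s)].
\]
The \emph{admissible} actions at $(h,s)$ are
\[
\cA_h(s)=\{\bot\}\cup\{a\in\cA:\ \oQ_h(s,a)\ge\uV_h(s)\}.
\]

\subsection{The Critic: Two Perturbations}

For a parameter $\vartheta=(w,\xi)\in\R^{2d}$, define
\begin{equation}\label{eq:Q}
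Q_h^\vartheta=\ip{x_h}{w}+I_h\ip{x_h}{\xi}-b_h\quad\text{on }\cS\times\cA,\qquad
Q_h^\vartheta(s,\bot)=\uV_h(s).
\end{equation}
The band is enforced on a set of states $\cC_h$. If $\alpha\le1$, then $\cC_1$ is the support of $\rho$ and $\cC_{h+1}=\{s'_{hi}\}_i$. If $\alpha>1$, then $\cC_h=\cS$.

Given a policy $\pi$ over the admissible actions, the critic optimizes over $\vartheta_h=(w_h,\xi_h)$ for $h=1,\dots,H$. With the shorthand $V_h(s)=\sum_{a\in\cA_h(s)}\pi_h(a\mid s)Q_h^{\vartheta_h}(s,a)$, it minimizes $\E_\rho V_1$ subject to
\begin{subequations}\label{eq:critic}
\begin{align}
&\N_*(\xi_h)\le1,\qquad\|w_h-\hR_h(V_{h+1})\|_2\le\alpha,\label{eq:c1}\\
&Q_h^{\vartheta_h}(s,a)\le\min\{1,\oQ_h(s,a)\}&&\text{for }s\in\cC_h,\ a\in\cA,\label{eq:c2}\\
&Q_h^{\vartheta_h}(s,a)\ge\oV_h(s)-\omega&&\text{for }s\in\cC_h,\ a\in\cA_h(s),\label{eq:c3}
\end{align}
\end{subequations}
for all $h$. The vector $\xi_h$ accounts for the regression error of the target $\oV_{h+1}$. The slack $\alpha$ accounts for the further error caused by $V_{h+1}-\oV_{h+1}$. The program is convex, and for the norm~\eqref{eq:cube} it is a second-order cone program.

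\subsection{The Actor: Mirror Descent}

The actor starts from the policy $\pi_1$ that is uniform on each $\cA_h(s)$. In round $t=1,\dots,T$, it calls the critic on $\pi_t$ and obtains a minimizer $(\vartheta_{t,h})_h$, with state values $V_{t,h}$. It then sets
\[
\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp\{\eta\,Q_h^{\vartheta_{t,h}}(s,a)\},\qquad a\in\cA_h(s).
\]
Because $Q_h^\vartheta$ is affine in $\vartheta$, each policy is represented by a running average of the parameters.

The output is the policy $\widehat\pi$ that draws $t$ uniformly and runs $\pi_t$, together with the \emph{certificate} $\widehat J=\frac1T\sum_t\E_\rho V_{t,1}$. If some program is infeasible, the algorithm returns $\pi^0$ and $\widehat J=0$.

\section{Main results}\label{sec:main}

\subsection{A guarantee for the Banded Actor-Critic}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:lin} and~\ref{as:data} hold, let $\N$ be valid, and let $(\omega,\tau)$ satisfy~\eqref{eq:choice}. With probability at least $1-\delta$, simultaneously for all policies $\pi$,
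\begin{equation}\label{eq:main}
J(\widehat\pi)\ \ge\ \widehat J\ \ge\ J(\pi)-\sum_{h=1}^H\Big\{2\N(z_h^\pi)+4\alpha\|z_h^\pi\|_2+7\,\E_\pi[b_h(S_h,A_h)]\Big\}.
\end{equation}
\end{theorem}

The first error term is what the same confidence set would cost in a bandit. The other two trade off through $\omega$: a narrower band reduces $\alpha$, but penalizes more pairs. When $\alpha\le1$, the second term is absorbed by the first.

\begin{corollary}[A narrow band]\label{cor:narrow}
Use the norm~\eqref{eq:cube} and the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ for which $\alpha\le1$. Let $\ell_0=\tau/\beta$, so that $1/\ell_0=\tO(H^2\sqrt d)$. With probability at least $1-\delta$, for all $\pi$,
\begin{equation}\label{eq:narrow}
J(\pi)-J(\widehat\pi)\le6\beta\,\Lambda_1(\pi)+7\beta\sum_{h=1}^H\E_\pi\big[\|x_h\|_1\mathbf 1\{\|x_h\|_1>\ell_0\}\big].
\end{equation}
The algorithm solves $T$ second-order cone programs, each of size polynomial in $n,d,H,|\cA|$ and the support size of $\rho$.
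\end{corollary}

The remainder in~\eqref{eq:narrow} involves only the pairs that the comparator visits. It is harmless in three situations.
\begin{itemize}
\item If $\ell(\pi)\le\ell_0$, it vanishes, and we obtain the bandit guarantee $\tO(\Lambda_1(\pi))$.
\item If $\E_\pi[\phi_h\phi_h^\top]\preceq(\kappa/n)\Sigma_h$ for all $h$, then $\E_\pi\|x_h\|_1^2\le\kappa d^2/n$. The remainder is then $\tO(\kappa H^3d^{5/2}/n)$, which is of lower order in $n$.
\item For tabular features, $\E_\pi\|x_h\|_1=\|z_h^\pi\|_1$. The whole bound is then at most $13\beta\Lambda_1(\pi)$, where $\Lambda_1(\pi)=\sum_h\E_\pi[n_h(S_h,A_h)^{-1/2}]$ and $n_h(s,a)$ counts the samples of a pair.
\end{itemize}

The certificate lets us choose the band from the data. For $k=0,1,\dots$, run the algorithm with $\omega=2^{-k}$, finite $\tau$ and confidence parameter $2^{-k-2}\delta$. Stop at the first index $k_0$ for which $\alpha\le1$; there are $\tO(1)$ such runs. Add one run with $\tau=\infty$ and confidence parameter $\delta/2$. Each run uses the norm~\eqref{eq:cube} at its own confidence level. Return the policy with the largest certificate.

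\begin{corollary}[Adaptive guarantee]\label{cor:adapt}
With probability at least $1-\delta$, the returned policy satisfies
\begin{equation}\label{eq:adapt}
J(\pi)-J(\widehat\pi)\le\tO\Big(\min\Big\{1,\ H\ell(\pi),\ \Lambda_q(\pi)\big(d^{1/p}+\sqrt d\min\{1,H^2\ell(\pi)\}\big)\Big\}\Big)
\end{equation}
for all policies $\pi$ and all $q\in[1,\infty]$.
\end{corollary}

The runs with $\alpha>1$ have constraints for every state, so their running time is polynomial in $|\cS|$. The bound~\eqref{eq:adapt} does not depend on $|\cS|$.

\subsection{A lower bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge2$, $H\ge2$, $q\in[1,\infty]$ and $\Lambda,\ell>0$. There is a family $\mathcal M$ of two-action problems satisfying Assumptions~\ref{as:lin} and~\ref{as:data}, with common features and design, in which $\Lambda_q(\pi^\star)\le\Lambda$ and $\|x_h(s,a)\|_1\le\ell$ for all $(h,s,a)$. For a universal constant $c>0$, every estimator $\widehat\pi$ satisfies
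\[
\max_{M\in\mathcal M}\E_M\big[J(\pi^\star)-J(\widehat\pi)\big]\ \ge\ c\min\Big\{1,\ H\ell,\ \Lambda\big(d^{1/p}+\sqrt d\min\{1,\ell\}\big)\Big\}.
\]
In this family $L=1$, and $n$ is bounded by a polynomial in $d,H,1/\Lambda$ and $1/\ell$.
\end{theorem}

Taking $H=2$, $q=1$, $\Lambda=d^{-1/2}$ and $\ell=1$ gives the example announced in the introduction. Hence no algorithm guarantees $\tO(\Lambda_1(\pi^\star))$ in all linear MDPs. Without a bound on the leverage, the minimax rate is $\min\{1,\sqrt d\,\Lambda\}$ for every $q\in[1,2]$.

Together, Corollary~\ref{cor:adapt} and Theorem~\ref{thm:lower} establish the rate~\eqref{eq:rate} for each fixed $H$. They also match uniformly in $H$ if $q\ge2$, if $\ell\ge1$, or if $H^2\ell\le d^{1/p-1/2}$.

\paragraph{Well-spread designs:}
Suppose that $\|x_h(s,a)\|_2^2\lesssim d/n$ everywhere, which is the smallest possible order. Then the transition occurs at $n\approx d^2$. In one direction, Appendix~\ref{app:second} gives two-stage problems of this kind with $\Lambda_1(\pi^\star)\asymp n^{-1/2}$ and minimax error $\gtrsim d/n$. So the bandit guarantee fails when $n\ll d^2$.

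In the other direction, put $\beta'=\sqrt{8\log(4H(d+H|\cS||\cA|)/\delta)}$, and let $\N$ be the norm with dual ball
\[
\big\{\xi:\ \|\xi\|_\infty\le\beta',\ \ |\ip{x_h(s,a)}\xi|\le\beta'\|x_h(s,a)\|_2\ \text{ for all }h,s,a\big\}.
\]
This norm is valid by a union bound. It satisfies $\N\le\beta'\|\cdot\|_1$ and $\N(x_h)\le\beta'\|x_h\|_2$. Choose the largest dyadic $\omega$ with $\alpha\le1$. Then $b_h\equiv0$ once $n$ exceeds $H^4d^2$ by logarithmic factors, which now include $\log|\cS|$, and Theorem~\ref{thm:upper} gives the error $6\beta'\Lambda_1(\pi)$.

\subsection{Comparison to related work}

The guarantee of~\cite{LMS22} is for one stage with a known context distribution. Our two-stage instances are contextual bandits whose context distribution has to be estimated, so Theorem~\ref{thm:lower} also shows that their assumption cannot be dropped.

For MDPs, the sharpest earlier guarantees in terms of mean features that we know of have the form $\sqrt d\,\Lambda_2(\pi)$~\cite{ZWB21,XCJMA21}; see also~\cite{GM24}. Bonus-based analyses give a multiple of $\sum_h\E_\pi\|x_h\|_2$, or of a variance-weighted version of it~\cite{JYW21,YDWW22,XZSSWZ23}. Up to logarithms, the bound~\eqref{eq:adapt} is never larger than $\sqrt d\,\Lambda_2(\pi)$. It can be smaller than both kinds of bound by a factor of $\sqrt d$. On the well-spread problems of Appendix~\ref{app:second} with $n\ge d^2$, it is $\tO(n^{-1/2})$, while $\sqrt d\,\Lambda_2(\pi^\star)$ and $\sum_h\E_{\pi^\star}\|x_h\|_2$ are both of order $\sqrt{d/n}$.

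The earlier results are more general in other respects. The analysis of \textsc{Pacle} permits adaptively collected data and a weaker closedness condition, and variance weighting improves the dependence on the horizon. The lower bound in~\cite{ZWB21} establishes optimality for $\ell_2$ coverage. Ours shows that the factor $\sqrt d$ can remain necessary even when $\Lambda_1(\pi^\star)=\Lambda_2(\pi^\star)$.

\section{Proofs}\label{sec:proofs}

We first show that the critic is pessimistic. We then show that the actor makes the averaged critic behave like a greedy value function, and finally compare that function with an arbitrary policy.

For finite $\tau$, define the partial widths $\omega_h=\sum_{j=h}^H(\sigma_j+3\tau)$, with $\omega_{H+1}=0$. Since $H\ge2$, we have $\omega_h\le(H^2+4H)\tau\le\omega$. For $\tau=\infty$, put $\omega_h=1$.

\subsection{Critic's Analysis}

\subsubsection{A ``good'' event}

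Define
\[
\eps_h=\hR_h(\oV_{h+1})-\cR_h(\oV_{h+1}),\qquad
Z_h(g)=\sum_ix_{hi}\{g(s'_{hi})-(P_hg)(s_{hi},a_{hi})\}.
\]
For every target $f$, we then have
\begin{equation}\label{eq:split}
\hR_h(f)=\cR_h(f)+\eps_h+Z_h(f-\oV_{h+1}).
\end{equation}

We next list the targets that can occur. At a feasible point of~\eqref{eq:critic},
\begin{equation}\label{eq:band}
\oV_h(s)-\omega\le Q_h^{\vartheta_h}(s,a)\le\oV_h(s)\qquad\text{for }s\in\cC_h,\ a\in\cA_h(s).
\end{equation}
Applying this at stage $h+1$, with~\eqref{eq:basic} and~\eqref{eq:c1}, shows that $\vartheta_h$ lies in the convex set
\[
\Theta_h=\{(w,\xi):\ \|w-\ow_h\|_2\le\sqrt n\,\omega+\alpha,\ \N_*(\xi)\le1\}.
\]
Let $\cF_h$ consist of the functions $\clip_{[-\omega,\omega_h]}(F-\oV_h)$, where $F$ has one of the two forms
\begin{equation}\label{eq:forms}
F(s)=\max_{a\in\cA\cup\{\bot\}}Q_h^\vartheta(s,a),\qquad
F(s)=\frac{\sum_{a\in\cA_h(s)}e^{\eta tQ_h^{\vartheta'}(s,a)}Q_h^\vartheta(s,a)}{\sum_{a\in\cA_h(s)}e^{\eta tQ_h^{\vartheta'}(s,a)}},
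\end{equation}
with $\vartheta,\vartheta'\in\Theta_h$ and $t\in\{0,\dots,T-1\}$. Put $\cF_{H+1}=\{0\}$. The class $\cF_{h+1}$ is random, but it is independent of the stage-$h$ data.

\begin{lemma}[Good event]\label{lem:good}
The following event has probability at least $1-\delta$:
\[
\cE=\Big\{\N_*(\eps_h)\le1\ \text{ and }\ \sup_{g\in\cF_{h+1}}\|Z_h(g)\|_2\le\alpha\ \text{ for all }h\Big\}.
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{app:good}.

\subsubsection{Induced rewards}

Following the induced MDP of~\cite{ZWB21}, we regard the Bellman residual of a critic as a change in the reward function. The next lemma computes that change, and also the distance to the ceiling.

\begin{lemma}[Induced rewards]\label{lem:induced}
Let $\vartheta=(w,\xi)$ with $w=\cR_h(f)+\eps_h+e$ and $\N_*(\xi)\le1$. On $\cS\times\cA$,
\begin{subequations}
\begin{align}
Q_h^\vartheta-\cT_hf&=\ip{x_h}e+I_h\ip{x_h}{\eps_h+\xi}+\big\{(1-I_h)\ip{x_h}{\eps_h}-b_h\big\},\label{eq:indA}\\
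Q_h^\vartheta-\oQ_h&=P_h(f-\oV_{h+1})+\ip{x_h}e+I_h\big\{\ip{x_h}\xi-\N(x_h)\big\}.\label{eq:indB}
\end{align}
\end{subequations}
On $\cE$, the last term of~\eqref{eq:indA} lies in $[-2b_h,0]$. The last term of~\eqref{eq:indB} lies in $[-2\tau,0]$.
\end{lemma}

\begin{proof}
Substitute $w$ and $\ow_h=\cR_h(\oV_{h+1})+\eps_h$ into~\eqref{eq:Q} and~\eqref{eq:ceiling}, and use~\eqref{eq:basic}. The two ranges follow from $|\ip xv|\le\N(x)\N_*(v)$.
\end{proof}

\subsubsection{Critic's guarantee}

\begin{lemma}[The exit is safe]\label{lem:exit}
On $\cE$, we have $\uV_h(s)\le V_h^{\pi^0}(s)$ and $\oQ_h(s,a)\le\oV_h(s)+\sigma_h$ for all $h$, $s$ and $a\in\cA$.
\end{lemma}

\begin{proposition}[Pessimism]\label{prop:critic}
On $\cE$, the program~\eqref{eq:critic} is feasible in every round $t$, and $\E_\rho V_{t,1}\le J(\pi_t)$.
\end{proposition}

\noindent These claims are proved in Appendices~\ref{app:exit} and~\ref{app:critic}.

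\subsection{Actor's Analysis}

Let $\widetilde\vartheta_h=(\widetilde w_h,\widetilde\xi_h)=\frac1T\sum_t\vartheta_{t,h}$, and let $\tQ_h=Q_h^{\widetilde\vartheta_h}$ be the averaged critic. Define
\begin{equation}\label{eq:tV}
\tV_h(s)=\min\Big\{\oV_h(s)+\omega_h,\ \max_{a\in\cA\cup\{\bot\}}\tQ_h(s,a)\Big\}.
\end{equation}
The exit action ensures that $\tV_h\ge\uV_h\ge\oV_h-\omega$ at every state. Since $\widetilde\vartheta_h\in\Theta_h$, it follows that $\tV_h-\oV_h\in\cF_h$.

\begin{proposition}[Two-sided regret]\label{prop:actor}
If all $T$ programs are feasible, then for every $h$ and $s\in\cC_h$,
\[
\tV_h(s)=\max_{a\in\cA\cup\{\bot\}}\tQ_h(s,a)
\qquad\text{and}\qquad
0\le\tV_h(s)-\frac1T\sum_{t=1}^TV_{t,h}(s)\le\frac\omega{\sqrt n}.
\]
\end{proposition}

\noindent The proof is in Appendix~\ref{app:actor}. We need both sides of the inequality because regression weights can have either sign.

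\subsection{Combining the pieces}

We now prove Theorem~\ref{thm:upper}, working on $\cE$. Proposition~\ref{prop:critic} gives $J(\widehat\pi)\ge\widehat J$, so it remains to bound $\widehat J$ from below.

\paragraph{Step 1: the averaged regression.}
Averaging~\eqref{eq:c1} over the rounds shows that $\widetilde w_h$ is within $\alpha$ of $\hR_h(\frac1T\sum_tV_{t,h+1})$. By Proposition~\ref{prop:actor} and~\eqref{eq:basic}, that vector is within $\omega\le\alpha$ of $\hR_h(\tV_{h+1})$. The decomposition~\eqref{eq:split} then gives
\begin{equation}\label{eq:avg}
\widetilde w_h=\cR_h(\tV_{h+1})+\eps_h+e_h,\qquad\|e_h\|_2\le3\alpha.
\end{equation}

\paragraph{Step 2: domination at every state.}
We claim that
\begin{equation}\label{eq:dom}
\tV_h(s)\ge\tQ_h(s,a)-3b_h(s,a)\qquad\text{for all }s\in\cS,\ a\in\cA.
\end{equation}
If $\alpha>1$, then $\cC_h=\cS$ and the claim follows from Proposition~\ref{prop:actor}. If $\alpha\le1$, then $\tau$ is finite and $\ip{x_h}{e_h}\le3\N(x_h)\le3\tau+3b_h$. Also $\tV_{h+1}-\oV_{h+1}\le\omega_{h+1}$. Hence~\eqref{eq:indB} and Lemma~\ref{lem:exit} give
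\[
\tQ_h-3b_h\le\oQ_h+\omega_{h+1}+3\tau\le\oV_h+\sigma_h+\omega_{h+1}+3\tau=\oV_h+\omega_h.
\]
So $\tQ_h-3b_h$ lies below both entries of the minimum in~\eqref{eq:tV}, which proves the claim.

\paragraph{Step 3: telescoping.}
For any policy $\pi$, telescoping along its trajectory and applying~\eqref{eq:dom} yields
\[
\E_\rho\tV_1-J(\pi)=\sum_h\E_\pi\big[\tV_h-\cT_h\tV_{h+1}\big]\ge\sum_h\E_\pi\big[\tQ_h-\cT_h\tV_{h+1}-3b_h\big].
\]
We evaluate the residual using~\eqref{eq:indA} and~\eqref{eq:avg}. Its first term has mean at least $-3\alpha\|z_h^\pi\|_2$. Since $\N_*(\eps_h+\widetilde\xi_h)\le2$, its second term has mean
\[
\ip{z_h^\pi-\E_\pi[(1-I_h)x_h]}{\eps_h+\widetilde\xi_h}\ge-2\N(z_h^\pi)-2\E_\pi b_h.
\]
Its third term has mean at least $-2\E_\pi b_h$. Therefore
\[
\E_\rho\tV_1\ge J(\pi)-\sum_h\big\{2\N(z_h^\pi)+3\alpha\|z_h^\pi\|_2+7\E_\pi b_h\big\}.
\]

Finally, Proposition~\ref{prop:actor} gives $\widehat J\ge\E_\rho\tV_1-\omega/\sqrt n$. Applying Assumption~\ref{as:lin} to $f\equiv1$ gives a vector $v$ with $\ip{x_1}v\equiv1$, and then $\|v\|_2^2=\sum_i\ip{x_{1i}}v^2\le n$. Thus $\|z_1^\pi\|_2\ge n^{-1/2}$, so that $\omega/\sqrt n\le\alpha\|z_1^\pi\|_2$. This proves~\eqref{eq:main}.\qed

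\paragraph{Proof of the corollaries.}
Corollary~\ref{cor:narrow} follows from $\alpha\|z\|_2\le\N(z)=\beta\|z\|_1$.

For Corollary~\ref{cor:adapt}, the failure probabilities sum to at most $\delta$. When no run fails, each certificate is a lower bound on the value of its policy. The selected policy therefore satisfies the error bound of every run. Let $\beta$ be the largest constant~\eqref{eq:cube} among the runs, fix $\pi$, and write $\ell=\ell(\pi)$. Run $k_0$ has error at most $13\beta H\ell$, and the error is always at most one. We claim that it is also
\begin{equation}\label{eq:twoterm}
\tO\big(\Lambda_1(\pi)+\sqrt d\min\{1,H^2\ell\}\,\Lambda_2(\pi)\big).
\end{equation}

If $3\beta H^2\ell>1$, this follows from the run with $\tau=\infty$, for which $b_h\equiv0$ and $\alpha=\tO(\sqrt d)$. Otherwise, take the largest $k\le k_0$ with $2^{-k}\ge3\beta H^2\ell$. In that run $\tau\ge\beta\ell$, so $\E_\pi b_h=0$. Either $k=k_0$ and $\alpha\le1$, or $2^{-k}<6\beta H^2\ell$ and $\alpha=\tO(\sqrt d\,H^2\ell)$. Both cases give~\eqref{eq:twoterm}.

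To conclude, use $\Lambda_1\le d^{1/p}\Lambda_q$, together with $\Lambda_2\le\Lambda_q$ for $q\le2$ and $\sqrt d\,\Lambda_2\le d^{1/p}\Lambda_q$ for $q\ge2$.\qed

\section{Discussion}

A policy can be well covered because its uncertain features cancel across states. A learner can rely on such cancellation only as far as it knows the probabilities of those states. The new term in~\eqref{eq:rate} is accordingly a product of two errors: $\sqrt d\,\Lambda$ for the probabilities, and $\ell$ for the individual features. The adaptive optimality of $\ell_\infty$ pessimism carries over to MDPs once this term is included.

Two questions remain. First, we have not determined how the intermediate regime depends on the horizon, since our bounds place its location only within a factor of $H^2$. Second, only the narrow-band algorithm runs in time independent of the number of states. We do not know whether the same is possible for wider bands.

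\appendix

\section{Additional Literature}

Several of our tools have precedents. Splitting a target into a reference function and a small remainder is the reference-advantage decomposition~\cite{ZZJ20}. It has been used in offline linear MDPs with pointwise bonuses and uniform coverage~\cite{YDWW22,XZSSWZ23}. Treating poorly covered pairs separately, and falling back on a baseline policy, appear in~\cite{LSAB20,LTT19}. Our second lower-bound family perturbs two unknown functions with the same signs, a device known from semiparametric estimation~\cite{RTLV09}.

For tabular lower confidence bounds, see~\cite{RZMJR21,YW21}. Mean features also govern the evaluation of a fixed policy~\cite{DJW20,AHKJ26}, where the policy does not depend on the data.

\section{Proofs for the critic}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

\paragraph{The fixed target:}
Condition on the data from stages after $h$. This fixes $\oV_{h+1}$, which takes values in $[0,1]$. The variables $r_{hi}+\oV_{h+1}(s'_{hi})-(\cT_h\oV_{h+1})(s_{hi},a_{hi})$ are then independent. Each is the sum of a $1$-sub-Gaussian and a $\frac12$-sub-Gaussian variable, and so is $2$-sub-Gaussian. Since $\sum_i\ip v{x_{hi}}^2=\|v\|_2^2$, the vector $\eps_h$ is $2$-sub-Gaussian. By validity of $\N$, we have $\N_*(\eps_h)\le1$ for all $h$ with probability at least $1-\delta/2$.

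\paragraph{Covering the band:}
Fix $h<H$ and condition again on the later stages, on an outcome with $\N_*(\eps_{h+1})\le1$. This fixes $\cF_{h+1}$. We drop the index $h+1$ in this paragraph.

For an admissible action $a\ne\bot$ and $\vartheta\in\Theta$,
\[
0\le\oQ(s,a)\le2+2BL,\qquad|Q^\vartheta(s,a)-\oQ(s,a)|\le L(\sqrt n+\alpha)+2BL.
\]
So $|Q^\vartheta|\le D:=2+4BL+L(\sqrt n+\alpha)$ on all admissible actions. The map $\vartheta\mapsto Q^\vartheta$ is $2L$-Lipschitz from the Euclidean norm to the sup-norm. The soft-max map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Consequently, moving $\vartheta$ and $\vartheta'$ by at most $\zeta$ within $\Theta$ changes either function in~\eqref{eq:forms} by at most $(2L+4LD\eta T)\zeta$. Clipping does not increase this distance.

The set $\Theta$ lies in a Euclidean ball of radius $\sqrt n+\alpha+B$ in $\R^{2d}$. The logarithms of this radius, of the Lipschitz constant, of $T$ and of $\sqrt n/\omega$ are all $\lesssim\iota+\log c_0$. By the volumetric bound on covering numbers, $\cF$ has an $(\omega/\sqrt n)$-cover in the sup-norm, made of its own elements, with log-cardinality $\lesssim d(\iota+\log c_0)$.

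\paragraph{Union bound:}
For a fixed $g$ with $|g|\le\omega$, the vector $Z_h(g)$ is $\omega$-sub-Gaussian. A $\frac12$-net of the sphere gives
\[
\mathbb P\big[\|Z_h(g)\|_2>2\omega y\big]\le5^de^{-y^2/2}.
\]
By~\eqref{eq:basic}, replacing $g$ with its nearest element of the cover changes $Z_h(g)$ by at most $2\omega$. Hence, with conditional probability at least $1-\delta/(2H)$,
\[
\sup_{g\in\cF_{h+1}}\|Z_h(g)\|_2\le c_1\,\omega\sqrt{d(\iota+\log c_0)},
\]
where $c_1$ is universal. Since $\iota\ge1$, the right-hand side is at most $\alpha$ when $c_0$ is large enough. Summing the failure probabilities over $h$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:exit}}\label{app:exit}

If $\tau=\infty$, then $\uV_h=0$ and $\sigma_h=\infty$, and both claims hold because rewards are nonnegative.

For finite $\tau$, we show by backward induction that $\oV_h\le V_h^{\pi^0}+\sigma_h$. This holds at stage $H+1$. On $\cE$, the definition~\eqref{eq:ceiling} and the induction hypothesis give
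\[
\oQ_h\le\cT_h\oV_{h+1}+2\tau\le\cT_hV_{h+1}^{\pi^0}+\sigma_h.
\]
Evaluating at the greedy action and using $V_h^{\pi^0}\ge0$ completes the induction. The first claim follows.

The same display shows that $\oQ_h\le1+\sigma_h$. At each state, either $\oV_h(s)=1$ or $\oQ_h(s,\cdot)\le\oV_h(s)$. In both cases the second claim holds.\qed

\subsection{Proof of Proposition~\ref{prop:critic}}\label{app:critic}

We use induction on $t$. If the earlier programs were feasible, their solutions and the averages of those solutions lie in $\Theta_h$. Hence $\pi_t$ has the soft-max form in~\eqref{eq:forms}.

Let $V_h^{\pi_t}(s)$ be the true value of running $\pi_t$ from $(h,s)$, given that it has not yet exited. We construct a feasible point backward from $W_{H+1}=0$ by setting
\[
\vartheta_h=\big(\cR_h(W_{h+1})+\eps_h,\ -\eps_h\big),\qquad
W_h(s)=\sum_{a\in\cA_h(s)}\pi_{t,h}(a\mid s)\,Q_h^{\vartheta_h}(s,a).
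\]
We show by backward induction on $h$ that the stage-$h$ constraints hold, and that
\begin{equation}\label{eq:witness}
W_h\le V_h^{\pi_t},\qquad\oV_h-\omega_h\le W_h\le\oV_h,\qquad W_h-\oV_h\in\cF_h.
\end{equation}
These three properties are trivial at stage $H+1$. Assume them at stage $h+1$, and apply Lemma~\ref{lem:induced} with $f=W_{h+1}$, $e=0$ and $\xi=-\eps_h$.

\paragraph{Regression constraint:}
By~\eqref{eq:split}, $w_h-\hR_h(W_{h+1})=-Z_h(W_{h+1}-\oV_{h+1})$. So~\eqref{eq:c1} holds on $\cE$. Since $|W_{h+1}-\oV_{h+1}|\le\omega$, the bound~\eqref{eq:basic} also gives $\vartheta_h\in\Theta_h$.

\paragraph{Upper constraint:}
On $\cS\times\cA$, equation~\eqref{eq:indA} gives
\[
Q_h^{\vartheta_h}\le\cT_hW_{h+1}\le\cT_hV_{h+1}^{\pi_t}\le1,
\]
and equation~\eqref{eq:indB} gives $Q_h^{\vartheta_h}\le\oQ_h$. Thus~\eqref{eq:c2} holds at every state. Together with $\uV_h\le\oV_h$, this gives $W_h\le\oV_h$. By Lemma~\ref{lem:exit}, the exit action is credited with at most its true value. The display above therefore also gives $W_h\le V_h^{\pi_t}$.

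\paragraph{Lower constraint:}
Suppose first that $\tau$ is finite. For an admissible $a\ne\bot$, equation~\eqref{eq:indB} gives
\[
Q_h^{\vartheta_h}(s,a)\ge\oQ_h(s,a)-\omega_{h+1}-2\tau\ge\oV_h(s)-\sigma_h-\omega_{h+1}-2\tau\ge\oV_h(s)-\omega_h.
\]
The same bound holds for $\bot$, because $\sigma_h\le\omega_h$.

If $\tau=\infty$, then~\eqref{eq:indA} reads $Q_h^{\vartheta_h}=\cT_hW_{h+1}$, and $\uV_h=0$. Rewards are nonnegative, so every $Q_h^{\vartheta_h}$ and $W_h$ is nonnegative, and hence at least $\oV_h-1$.

In both cases~\eqref{eq:c3} holds at every state, and $W_h\ge\oV_h-\omega_h$.

\paragraph{Conclusion:}
The function $W_h$ has the second form in~\eqref{eq:forms}, and clipping leaves $W_h-\oV_h$ unchanged. Thus $W_h-\oV_h\in\cF_h$, which completes the proof of~\eqref{eq:witness}. The feasible set is therefore nonempty. It is closed and contained in $\prod_h\Theta_h$, so a minimizer exists, and $\E_\rho V_{t,1}\le\E_\rho W_1\le J(\pi_t)$.\qed

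\section{Actor's analysis: Proof of Proposition~\ref{prop:actor}}\label{app:actor}

Fix $h$ and $s\in\cC_h$. By~\eqref{eq:c2}, an inadmissible action $a$ satisfies
\[
\tQ_h(s,a)\le\oQ_h(s,a)<\uV_h(s)=\tQ_h(s,\bot).
\]
So the maximum in~\eqref{eq:tV} is attained on $\cA_h(s)$. By~\eqref{eq:band}, it is at most $\oV_h(s)$. This proves the first claim.

The second follows from the standard potential argument for exponential weights~\cite{CL06}. Write $y_t(a)=Q_h^{\vartheta_{t,h}}(s,a)$ for $a\in\cA_h(s)$, and set
\[
\Phi=\frac1\eta\log\Big(\frac1{|\cA_h(s)|}\sum_{a}e^{\eta\sum_ty_t(a)}\Big)
=\frac1\eta\sum_{t=1}^T\log\sum_a\pi_{t,h}(a\mid s)\,e^{\eta y_t(a)}.
\]
By~\eqref{eq:band}, each $y_t$ takes values in an interval of length $\omega$. Applying Jensen's inequality and Hoeffding's lemma to the second expression gives
\[
\sum_tV_{t,h}(s)\le\Phi\le\sum_tV_{t,h}(s)+\frac{\eta T\omega^2}8.
\]
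The first expression gives
\[
T\tV_h(s)-\frac{\log(|\cA|+1)}\eta\le\Phi\le T\tV_h(s).
\]
With our choices of $\eta$ and $T$, these bounds combine to
\[
0\le\tV_h(s)-\frac1T\sum_tV_{t,h}(s)\le\omega\sqrt{\frac{\log(|\cA|+1)}{2T}}\le\frac\omega{\sqrt n}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Replacing $\ell$ by $\min\{1,\ell\}$ does not change the claimed bound, so we assume $\ell\le1$. Put $\mu=\min\{1,H\ell\}$. It suffices to prove the two lower bounds
\begin{equation}\label{eq:twobounds}
c\min\{\mu,\ d^{1/p}\Lambda\}\qquad\text{and}\qquad c\min\{\mu,\ \sqrt d\,\Lambda\ell\},
\end{equation}
and to take whichever family gives the larger one.

\subsection{Reduction to testing}\label{app:testing}

Both families are indexed by a sign vector $u$. They have actions $\{-1,+1\}$, standard Gaussian reward noise independent of the next state, and transitions that do not depend on the action. We list the states stage by stage. A state not listed at some stage is an unreachable, unsampled copy of one that is.

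Each coordinate of $u$ is the optimal action at one \emph{choice state}, and actions have no effect elsewhere. Every choice state is visited with the same probability $\lambda$, and a wrong action there costs the same amount $\Gamma$. Given a visit to a choice state, the law of the preceding history does not depend on that state's coordinate of $u$.

We use Assouad's argument~\cite{T09}. Fix all coordinates but one. The action of $\widehat\pi$ at the corresponding choice state is then a randomized test of the remaining coordinate. Suppose that flipping this coordinate changes the law of the data by at most $\frac12$ in Kullback--Leibler (KL) divergence. By Pinsker's inequality, the total variation distance is at most $\frac12$, so the test has average error at least $\frac14$. Averaging over $u$ and summing over the coordinates gives
\begin{equation}\label{eq:assouad}
\max_u\E_u\big[J(\pi^\star)-J(\widehat\pi)\big]\ge\tfrac14\,\lambda\,\Gamma\times(\text{number of coordinates}).
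\end{equation}

\subsection{The bandit term}

This part is a standard tabular construction. Let $K=\lfloor d/2\rfloor$ and
\[
\theta=\min\{1/H,\ \ell,\ K^{1/p}\Lambda/H\},\qquad m=\lceil\theta^{-2}\rceil,\qquad\Delta=\frac1{2\sqrt m}.
\]
At every stage, the state is uniform on $\{1,\dots,K\}$, independently of the past. Features are indicators of state-action pairs. If $d$ is odd, an unreachable state with zero reward takes the last coordinate. Each feature is sampled $m$ times at each stage. The mean reward is $r_h(j,a)=\Delta\mathbf 1\{a=u_{hj}\}$.

Values are at most $H\Delta\le1$. Moreover,
\[
\|x_h\|_1=m^{-1/2}\le\ell,\qquad\Lambda_q(\pi^\star)=HK^{-1/p}m^{-1/2}\le\Lambda.
\]
Flipping one sign shifts the means of $2m$ observations by $\Delta$, so the KL divergence is $m\Delta^2=\frac14$. There are $HK$ coordinates, with $\lambda=1/K$ and $\Gamma=\Delta$. By~\eqref{eq:assouad}, the error is at least $H\Delta/4\gtrsim H\theta\gtrsim\min\{\mu,d^{1/p}\Lambda\}$.

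\subsection{The term due to unknown dynamics}\label{app:second}

\paragraph{A two-stage block:}
Let $K=d-1$, and let $e_0,\dots,e_K$ be the standard basis of $\R^d$. For positive integers $m$ and $m_0$, set
\[
\gamma=\tfrac14\min\big\{1,\sqrt{K/m_0}\big\},\qquad\Delta=\frac1{4\sqrt m}.
\]

The first stage has one reachable state, with feature $e_0$ and zero reward. It is sampled $m_0$ times. For $j=1,\dots,K$ and $y\in\{-1,+1\}$, it leads to
\[
(j,0)\ \text{ with probability }\frac\gamma K,\qquad
(j,y)\ \text{ with probability }\frac{1-\gamma-\gamma yu_j}{2K}.
\]
To make the covariance invertible, we add $K$ unreachable states with features $e_1,\dots,e_K$, each sampled $m$ times. They have zero reward and a fixed successor.

At the second stage, the features are
\[
\phi((j,0),a)=e_0+ae_j,\qquad\phi((j,y),a)=e_0+ye_j\quad(y=\pm1).
\]
There is also an unreachable state with feature $e_0$. The mean reward is $\Delta\ip{\phi}{e_0+\sum_ju_je_j}$, which lies in $[0,2\Delta]$. Each state $(j,\pm1)$ is sampled $m$ times, and the unreachable state is sampled $m_0$ times. If there is a next stage, all states move to its one reachable state. This transition is linear because $\ip\phi{e_0}=1$.

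\paragraph{Coverage and leverage:}
The choice states are $(j,0)$, where the optimal action is $u_j$. Under $\pi^\star$, coordinate $j$ of the mean second-stage feature is
\[
\frac{\gamma u_j}K+\sum_{y=\pm1}y\,\frac{1-\gamma-\gamma yu_j}{2K}=0.
\]
Thus the mean feature is $e_0$ at both stages. The two covariance matrices are
\[
\operatorname{diag}(m_0,m,\dots,m)\qquad\text{and}\qquad\operatorname{diag}(m_0+2Km,\,2m,\dots,2m).
\]
For every $q$, the block therefore contributes at most $2/\sqrt{m_0}$ to $\Lambda_q(\pi^\star)$. Every whitened feature satisfies
\begin{equation}\label{eq:blocklev}
\|x\|_1\le\max\big\{m^{-1/2},\ m_0^{-1/2}+(2m)^{-1/2}\big\}.
\end{equation}

\paragraph{Testing:}
Flipping $u_j$ exchanges the transition probabilities $\frac1{2K}$ and $\frac{1-2\gamma}{2K}$. It also shifts the means of $2m$ reward observations by $2\Delta$. Since $\gamma\le\frac14$, the KL divergence is
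\[
m_0\,\frac\gamma K\log\frac1{1-2\gamma}+4m\Delta^2\ \le\ \frac{4m_0\gamma^2}K+\frac14\ \le\ \frac12.
\]
There are $K$ coordinates, with $\lambda=\gamma/K$ and $\Gamma=2\Delta$. One block therefore contributes
\begin{equation}\label{eq:block}
\frac{\gamma\Delta}2=\frac1{32\sqrt m}\min\big\{1,\sqrt{K/m_0}\big\}
\end{equation}
to the right-hand side of~\eqref{eq:assouad}.

\paragraph{Choice of parameters:}
Let $G=\min\{\lfloor H/2\rfloor,\lfloor1/\ell\rfloor\}\ge1$, so that $G\ell\ge\mu/3$. If $\Lambda\ge G\ell$, the first family already gives a lower bound of order $\mu$. So assume $\Lambda<G\ell$.

Concatenate $G$ blocks, each with its own signs, and with
\[
m=\lceil2/\ell^2\rceil,\qquad m_0=\lceil(3G/\Lambda)^2\rceil.
\]
Fill the remaining stages with zero rewards, deterministic transitions and indicator features, each sampled $\lceil(3H/\Lambda)^2\rceil$ times.

Values are at most $2G\Delta\le G\ell\le1$, and $\Lambda_q(\pi^\star)\le\frac23\Lambda+\frac13\Lambda$. We have $m_0^{-1/2}\le\ell/3$ and $(2m)^{-1/2}\le\ell/2$, so~\eqref{eq:blocklev} is at most $\ell$. In the remaining stages, $\|x\|_1\le\Lambda/(3H)\le\ell$. By~\eqref{eq:assouad} and~\eqref{eq:block}, the error is at least
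\[
\frac G{32\sqrt m}\min\big\{1,\sqrt{K/m_0}\big\}\ \gtrsim\ G\ell\min\Big\{1,\frac{\sqrt d\,\Lambda}G\Big\}\ \gtrsim\ \min\{\mu,\ \sqrt d\,\Lambda\ell\}.
\]
This is the second bound in~\eqref{eq:twobounds}, and Theorem~\ref{thm:lower} follows.\qed

\paragraph{The well-spread example:}
Take a single block with $m_0=Km$. Each stage then has of order $n\asymp dm$ samples, and $\|x\|_1\lesssim\sqrt{d/n}$ everywhere. We have $\Lambda_1(\pi^\star)=\Lambda_2(\pi^\star)\asymp n^{-1/2}$ and $\E_{\pi^\star}\|x_2\|_2\asymp\sqrt{d/n}$. The lower bound~\eqref{eq:block} equals $1/(32m)\asymp d/n$. These are the properties used in Section~\ref{sec:main}.

\end{document}
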